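\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\mc{\mathcal}
\def\mb{\mathbb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Negative Imaginary Neural ODEs Are Complete:\\ A Nonlinear Converse Theorem for the Control of Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a converse passivity theorem for nonlinear state-space systems and use it to determine which controllers can stabilize an uncertain mechanical plant. Specifically, if a smooth controller globally stabilizes one mechanical load but is not passive, then another time-invariant mechanical load produces a periodic orbit. For fully actuated plants with at least two degrees of freedom, we show that every nonlinear position feedback controller without feedthrough that stabilizes all plants above a given stiffness is negative imaginary (NI). For contracting Lipschitz controllers and damped plants, the NI property and a DC gain bound are together necessary and sufficient. We then show that the NI neural ODE (NINODE) controllers of Shi, Wang and Manchester are complete. Any such controller with their stability guarantee can be approximated in closed loop, uniformly for all time, by a certified NINODE. Hence the NINODE structure does not increase the optimal loss. Two examples show that the converse fails for constant inertia and for one degree of freedom.
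\end{abstract}

\noindent\textbf{Keywords:} negative imaginary systems, converse theorems, passivity, neural ODEs, mechanical systems.

\section{Introduction}
Learned controllers are increasingly built from models that guarantee stability for every value of their parameters; see e.g.\ \cite{revay}. Training is then an unconstrained problem, but the model may exclude good controllers that have the same guarantee. It is therefore important to know whether a parameterization is complete. For a known plant, Youla-type constructions address this question; see e.g.\ \cite{furieri}. Much less is known when one controller must stabilize a whole class of nonlinear plants.

Mechanical systems with colocated force actuators and position sensors form such a class. Negative imaginary (NI) systems theory \cite{lanzon} stabilizes them using an energy inequality and a bound on the DC gain, with no knowledge of the masses. The theory has been extended to nonlinear systems \cite{angeli,ghallab}, input-output Hamiltonian systems \cite{schaft} and potential energy shaping \cite{shi26}.

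Shi, Wang and Manchester \cite{shi} used this theory to construct negative imaginary neural ordinary differential equation (NINODE) controllers. A NINODE satisfying one scalar inequality stabilizes every fully actuated plant above a given stiffness, whatever its inertia and damping. In their experiments it outperformed a linear NI controller and an LSTM controller. This leaves two questions. Must a nonlinear controller with this guarantee be NI? Can a controller outside the NINODE family have the guarantee and achieve a smaller loss?

The first question asks for a converse theorem. Colgate and Hogan \cite{colgate} showed that a scalar linear system must be passive to remain stable with every passive environment. Khong, Zhao and Lanzon \cite{kzl} proved converse NI theorems for linear time-invariant systems; see also \cite{kk}. Khong and van der Schaft \cite{kvs} treated a class of linear time-varying maps, and noted that a full state-space version appears to be nontrivial. The closest nonlinear result we know is due to Stramigioli \cite{stramigioli}. Given a nonpassive system and a bound, he constructs a passive environment that extracts more energy than the bound. The environment is an abstract passive system and may change with the bound, so this does not show that any one mechanical plant fails to be stabilized. Recently, Zhao, Zhu and Guo \cite{zhao} constructed a manipulator that no scalar-gain PID controller regulates globally. Regarding the second question, approximation theorems for port-Hamiltonian networks such as \cite{dipersio} start from a target that is already Hamiltonian and work on a finite horizon.

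In this paper, we answer both questions for plants with at least two degrees of freedom. We first prove a converse passivity theorem for smooth nonlinear systems (Theorem~\ref{th:converse}). Its stability hypothesis is ordinary global asymptotic stability, with no uniformity over the plants. We deduce that robustly stabilizing position feedback must be NI (Theorem~\ref{th:NI}), and obtain a necessary and sufficient condition for contracting controllers (Theorem~\ref{th:iff}). Finally, we prove that NINODEs are complete (Theorem~\ref{th:complete}).

The converse is proved by constructing the plant that defeats the controller. A fixed point argument turns one violation of passivity into a periodic motion along which the controller does positive work. We then design an inertia matrix for which this motion solves the equations of motion exactly. Such a matrix need not exist if the motion stops or retraces itself. We avoid this by running the fixed point argument on motions that share one path and differ only in their timing.

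Section~\ref{sec:pre} defines the plants and controllers. Section~\ref{sec:converse} proves the converse passivity theorem, and Section~\ref{sec:mech} applies it to position feedback. Section~\ref{sec:complete} proves completeness, and Section~\ref{sec:ex} gives the examples.

\medskip
\noindent Notation: Smooth means $C^\infty$, and all functions defining plants and controllers are smooth. $|\cdot|$ is the Euclidean norm or the operator norm. $\mb B_\rho$ is the closed ball of radius $\rho$ about the origin. $\nabla$ is the gradient of a scalar function or the Jacobian of a vector function. A controller \emph{stabilizes} a plant if the origin of the closed-loop system is globally asymptotically stable. In that case, convergence is uniform on compact sets of initial states.

\section{Preliminaries}\label{sec:pre}
\subsection{Mechanical plants}
An \emph{inertia} is a smooth map $M$ from $\mb R^n$ to the symmetric positive definite $n\times n$ matrices. Write $K_M=\frac12\dot q^TM(q)\dot q$ and
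\[
\mc E_M[q]=\frac{d}{dt}\big(M(q)\dot q\big)-\frac12\nabla_q\big(\dot q^TM(q)\dot q\big).
\]
This expression is linear in $M$, transforms as a covector under changes of coordinates, and satisfies
\begin{equation}\label{eq:energy}
\dot q^T\mc E_M[q]=\dot K_M .
\end{equation}
In Lagrangian form, the plants of \cite{shi} are
\begin{equation}\label{eq:plant}
\mc E_M[q]+r(q,\dot q)\dot q+\nabla V(q)=u,
\end{equation}
where $r=r^T\ge0$, $V(0)=0$ and
\begin{equation}\label{eq:PL}
V(q)\ge\tfrac12\eta'|q|^2,\qquad \tfrac12|\nabla V(q)|^2\ge\eta'V(q)\qquad\text{for all }q\in\mb R^n .
\end{equation}
These inequalities imply $|\nabla V(q)|\ge\eta'|q|$. The plant energy is $H_1=K_M+V$. Fix $\eta>0$, and let $\mc P_\eta$ be the class of plants that satisfy (\ref{eq:PL}) for some $\eta'>\eta$. A plant is \emph{damped} if $r\ge cI$ for some constant $c>0$.

\subsection{Negative imaginary controllers}
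Consider a position feedback controller
\begin{equation}\label{eq:ctrl}
\dot x=f(x,q),\qquad u=h(x),
\end{equation}
where $x\in\mb R^m$, $f(0,0)=0$ and $h(0)=0$.

\begin{definition}
The controller (\ref{eq:ctrl}) is \emph{$\eta$-robust} if it stabilizes every damped plant in $\mc P_\eta$.
\end{definition}

\begin{definition}
The controller (\ref{eq:ctrl}) is \emph{NI} if $\int_0^Tq^T\dot u\,dt\ge0$ for every piecewise continuous input $q$ and every solution on $[0,T]$ with $x(0)=0$. It is \emph{$\eta$-NI} if all these solutions satisfy
\begin{equation}\label{eq:etaNI}
\int_0^Tq^T\dot u\,dt\ \ge\ \frac{|u(T)|^2}{2\eta}.
\end{equation}
\end{definition}

This is the input-output form of the NI property. The required supply of Willems \cite{willems} turns (\ref{eq:etaNI}) into a storage function $S\ge|h|^2/(2\eta)$ on the states reachable from the origin. Unlike \cite{ghallab,shi}, we do not require a differentiable or positive definite storage function.

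\begin{definition}
A system is \emph{contracting} if there are $a,b>0$ such that any two solutions with a common input satisfy $|x_1(t)-x_2(t)|\le ae^{-bt}|x_1(0)-x_2(0)|$.
\end{definition}

\subsection{NINODE controllers}
A NINODE is a controller of the form
\begin{equation}\label{eq:ninode}
\dot z=[J(z)-R(z)]\big(\nabla H(z)-\nabla C(z)^Tq\big),\qquad u=C(z),
\end{equation}
with $J=-J^T$ and $R=R^T>0$.

\begin{definition}
The NINODE (\ref{eq:ninode}) is \emph{$\eta$-certified} if the following hold. First, $H=\frac12|\mc G|^2$, where $\mc G(0)=0$ and $|\mc G(z_1)-\mc G(z_2)|\ge\gamma|z_1-z_2|$. Second, $C$ consists of the first $n$ components of a bi-Lipschitz map $\overline C$ with $\overline C(0)=0$ and upper Lipschitz constant $\overline\mu<\sqrt\eta\,\gamma$. Here $\mc G$ and $\overline C$ map the state space to itself.
\end{definition}

\begin{proposition}[{\cite[Theorem 3]{shi}}]\label{prop:shi}
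An $\eta$-certified NINODE stabilizes every plant in $\mc P_\eta$, and $W=H_1+H(z)-q^TC(z)$ is nonincreasing along closed-loop solutions.
\end{proposition}

The statement in \cite{shi} is asymptotic stability. It is global because the proof shows that $W$ is radially unbounded.

\section{Control of an Unknown Inertia}\label{sec:converse}
In this section we allow velocity feedback and feedthrough. Consider a force law
\begin{equation}\label{eq:Sigma}
\Sigma:\qquad \dot x=f(x,q,\dot q),\qquad F=h(x,q,\dot q),
\end{equation}
where $f$ and $h$ vanish at the origin. Any springs in the plant are included in $\Sigma$. We connect $\Sigma$ to the load
\begin{equation}\label{eq:load}
\mc E_M[q]+c\dot q=F,\qquad c\ge0 .
\end{equation}
A \emph{motion} is a Lipschitz curve $q:[0,T]\to\mb R^n$, regarded as an input to $\Sigma$. Its \emph{work} is $\int_0^TF^T\dot q\,dt$. We call $\Sigma$ \emph{passive} if the work is nonpositive whenever $x(0)=0$, $q(0)=0$ and the solution exists on $[0,T]$. We use the following assumptions.

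\begin{assumption}\label{as:nominal}
$\Sigma$ stabilizes the load (\ref{eq:load}) for at least one pair $(M_0,c_0)$.
\end{assumption}

\begin{assumption}\label{as:reg}
At least one of the following holds.
\begin{enumerate}
\item[(a)] $f$ does not depend on $\dot q$, and $h=h_0(x)-\nabla V(q)$ for some functions $h_0$ and $V$.
\item[(b)] The pair $(f_x,\,f_q+f_xf_{\dot q})$ is stabilizable, where the partial derivatives are taken at the origin.
\end{enumerate}
\end{assumption}

Case (a) covers every controller (\ref{eq:ctrl}) together with the plant's potential. To interpret (b), note that in the linearization of (\ref{eq:Sigma}) the variable $\tilde x=x-f_{\dot q}q$ obeys
\begin{equation}\label{eq:lin}
\dot{\tilde x}=f_x\tilde x+(f_q+f_xf_{\dot q})q .
\end{equation}
Hence (b) holds whenever one closed loop is locally exponentially stable.

\begin{theorem}\label{th:converse}
Suppose $\Sigma$ satisfies Assumption~\ref{as:nominal} and is not passive.
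\begin{enumerate}
\item[(i)] For any $n\ge1$, there are $c>0$ and an inertia $M$ on $\mb R^{n+2}$ such that the interconnection of $\Sigma$ with
\[
\mc E_M[(q,q')]+c\,(\dot q,\dot q')=(F,-q'),\qquad q'\in\mb R^2,
\]
has a nonconstant periodic solution.
\item[(ii)] Suppose also that $n\ge2$ and Assumption~\ref{as:reg} holds. Then there are $c>0$ and a smooth, compactly supported $\Delta M\ge0$ such that (\ref{eq:Sigma})--(\ref{eq:load}) with $M=M_0+\Delta M$ has a nonconstant periodic solution.
\end{enumerate}
\end{theorem}

The load in (i) is a flexible structure with two unmeasured coordinates. The load in (ii) has no additional coordinates. The proof uses three lemmas.

Call a smooth closed curve \emph{generic} if its velocity never vanishes and it has finitely many self-intersections, each a double point with linearly independent tangents. Genericity is preserved by reparameterization. For $n\ge2$, generic curves are $C^1$-dense among smooth closed curves in $\mb R^n$ \cite{whitney,gg}. The first lemma uses local changes of a metric along a curve, a device familiar from the theory of closed geodesics \cite{klingenberg}.

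\begin{lemma}\label{lem:inertia}
Let $\Gamma:\mb R/T\mb Z\to\mb R^n$ be generic, and let $G$ be a smooth $T$-periodic force with $\int_0^TG^T\dot\Gamma\,dt=0$. For any inertia $M_0$, there is a smooth, compactly supported $\Delta M\ge0$ with $\mc E_{M_0+\Delta M}[\Gamma]=G$.
\end{lemma}

\begin{proof}
Put $G_0=G-\mc E_{M_0}[\Gamma]$. By linearity, we need $\mc E_{\Delta M}[\Gamma]=G_0$. By (\ref{eq:energy}), $G_0^T\dot\Gamma$ has zero mean. Hence there is a smooth periodic function $a>0$ with $\dot a=G_0^T\dot\Gamma$.

For each time $t_*$, there are an open interval $I\ni t_*$ and a chart $(\tau,y)\in I\times Y$ around $\Gamma(t_*)$, with $Y\subset\mb R^{n-1}$ an open ball about $0$, having two properties. We have $\Gamma(t)=(t,0)$ for $t\in I$, and $\tau(\Gamma(t))=t_*$ at every other time at which $\Gamma$ is in the chart. At a simple point, take a tubular chart. At a double point $\Gamma(t_*)=\Gamma(t')$, take the inverse of
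\[
(\tau,y)\mapsto\Gamma(\tau)+\Gamma(t'+y_1)-\Gamma(t')+\sum_{i\ge2}y_ie_i,
\]
where the $e_i$ complete the two tangents to a basis. In both cases, shrink the chart until it meets no further branch.

Cover the circle by finitely many such intervals $I_j$, with charts $(\tau_j,y_j)$ and a subordinate partition of unity $\psi_j$. Along $\Gamma$, define the covector
\[
N(t)=\sum_j(\psi_ja)'(t)\,d\tau_j-G_0(t).
\]
Since $d\tau_j(\dot\Gamma)=1$ on $I_j$, we have $N(\dot\Gamma)=\dot a-G_0^T\dot\Gamma=0$. Therefore $N=b_j(t)^Tdy_j$ on $I_j$ for some smooth $b_j$. Set
\[
L_j=\psi_j(\tau_j)\,\chi_j(y_j)\,\big[a(\tau_j)+b_j(\tau_j)^Ty_j\big]\,\dot\tau_j^{\,2}.
\]
Here $\chi_j\ge0$ equals one near $0$, and its support is so small that the bracket is positive on the support of $\psi_j\chi_j$. Each $L_j$ is a nonnegative quadratic form in $\dot q$, compactly supported in its chart. Define $\Delta M$ by $\frac12\dot q^T\Delta M\dot q=\sum_jL_j$.

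For $t\in I_j$ we have $y_j=0$ and $\dot\tau_j=1$. The Euler--Lagrange expression of $L_j$ along $\Gamma$ is then
\[
\big[2(\psi_ja)'-(\psi_ja)'\big]d\tau_j-\psi_jb_j^Tdy_j=(\psi_ja)'\,d\tau_j-\psi_jN .
\]
On a crossing branch it vanishes, because there $\dot\tau_j\equiv0$ and $L_j$ is quadratic in $\dot\tau_j$. Summing over $j$ gives $\mc E_{\Delta M}[\Gamma]=G_0$.
\end{proof}

We will repeatedly use the following consequence of Gronwall's inequality. Among motions with a common Lipschitz bound, existence of the solution on $[0,T]$ is an open condition, and the state and the work are continuous, with respect to $x(0)$ and the $W^{1,1}$ norm of the motion. This holds uniformly near compact families. A \emph{loop} is a smooth motion that vanishes near both ends of its time interval.

\begin{lemma}\label{lem:return}
Suppose Assumption~\ref{as:nominal} holds.
\begin{enumerate}
\item[(i)] If $\Sigma$ is not passive, there is $w_0>0$ such that, for every $\rho>0$, some loop steers $x$ from $0$ into $\mb B_\rho$ with work at least $w_0$.
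\item[(ii)] For all $\rho,\delta,\varepsilon>0$, there are loops $q_\xi$, $\xi\in\mb B_\rho$, on a common interval and depending continuously on $\xi$ in $C^1$, such that $q_\xi$ steers $x$ from $\xi$ into $\mb B_\delta$ with work at least $-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the closed loop of Assumption~\ref{as:nominal} from $(q,\dot q,x)=(q_0,0,\xi)$ over $[0,\tau+1]$. By (\ref{eq:energy}), the work on $[0,\tau]$ is $K_{M_0}(\tau)+c_0\int_0^\tau|\dot q|^2dt\ge0$. On $[\tau,\tau+1]$, multiply the motion by a translate of a fixed smooth cutoff that falls from one to zero. As $\tau\to\infty$, the state $x(\tau)$ and the $C^1$ norm of this last piece tend to zero. Hence so do the final state and the work on the last piece. The convergence is uniform for $(q_0,\xi)$ in a compact set.

For (i), append this motion to one that starts from $x=0$, $q=0$ and has work $2w_0>0$. For (ii), take $q_0=0$. In both cases the resulting motion begins and ends at $q=0$. Extend it by zero for a short time at both ends and mollify it. This gives a loop, and changes the final state and the work by as little as we wish. In (ii), the same operation is used for all $\xi$, so continuity is preserved.
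\end{proof}

Call a family of loops on $[0,\tau]$ \emph{guided} if $q_\xi=\beta\circ\theta_\xi$ for one fixed loop $\beta$. Here the $\theta_\xi$ are smooth diffeomorphisms of $[0,\tau]$ that equal the identity near the ends and depend continuously on $\xi$ in $C^1$. A concatenation of guided families is guided, including when the parameter of the second is the state reached by the first.

\begin{lemma}\label{lem:guided}
Suppose Assumptions~\ref{as:nominal} and \ref{as:reg} hold. For every $\varepsilon>0$ there is $\rho>0$ such that, for every $\delta>0$, the family in Lemma~\ref{lem:return}(ii) can be chosen guided.
\end{lemma}

\begin{proof}
We first show that any jointly continuous family $q_\xi:[0,\tau]\to\mb B_\Lambda$, with $\xi$ in a compact set, can be approximated in $L^1$, uniformly in $\xi$, by a guided family with values in $\mb B_\Lambda$.

Fix $\kappa\in(0,1)$. Choose a loop $\beta_0:[0,1]\to\mb B_\Lambda$ whose restriction to $[\frac14,\frac34]$ passes at distance less than $\kappa$ from every point of $\mb B_\Lambda$. Choose a smooth $k_0>0$ on $[0,1]$ that equals one near the ends and has integral $\kappa$. For $a\in\mb B_\Lambda$, let $k(a,\cdot)$ be the probability density proportional to $\chi(s)\,b(\beta_0(s)-a)$. Here $\chi,b\ge0$ are smooth, $\chi$ vanishes near the ends and is positive on $[\frac14,\frac34]$, and $b$ is positive exactly on the open ball of radius $\kappa$. Let $\vartheta_a$ be the inverse of
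\[
s\mapsto\int_0^s\big[k_0(s')+(1-\kappa)k(a,s')\big]\,ds' .
\]
Then $\vartheta_a$ is a diffeomorphism of $[0,1]$, equals the identity near the ends, and is smooth in $a$. Moreover, $|\beta_0(\vartheta_a(t))-a|<\kappa$ outside a set of times of measure at most $\kappa$.

Divide $[0,\tau]$ into $N$ equal intervals. On the interval starting at $t_j$, use $\beta_0\circ\vartheta_a$ with $a=q_\xi(t_j)$, rescaled in time. This family is guided, with $\beta$ consisting of $N$ copies of $\beta_0$. It converges to $q_\xi$ as required when $\kappa\to0$ and $N\to\infty$.

Suppose Assumption~\ref{as:reg}(a) holds. Integrating by parts, the work along a loop is
\[
-\int_0^\tau q^T\nabla h_0(x)f(x,q)\,dt .
\]
Neither this integral nor the state equation involves $\dot q$. Both are therefore continuous under bounded $L^1$ convergence of $q$. It suffices to approximate the family of Lemma~\ref{lem:return}(ii) with parameters $1,\delta/2,\varepsilon/2$.

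Suppose Assumption~\ref{as:reg}(b) holds. A stabilizing feedback for (\ref{eq:lin}), run for long enough, gives a continuous family of inputs that steers $\mb B_1$ into $\mb B_{1/8}$. By the approximation above, a guided family $q_\xi$ steers $\mb B_1$ into $\mb B_{1/4}$. At both ends of a loop we have $\tilde x=x$. For all small $s>0$, the loops $s\,q_{\xi/s}$ therefore steer the nonlinear system from $\xi\in\mb B_s$ into $\mb B_{s/4+O(s^2)}\subset\mb B_{s/2}$. Their work is $O(s^2)$, since $F$ and $\dot q$ are $O(s)$. Concatenate these families for $s=\rho,\rho/2,\rho/4,\dots$ until $\mb B_\delta$ is reached. The total work is $O(\rho^2)$, independently of $\delta$, so a small $\rho$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Take $w_0$ from Lemma~\ref{lem:return}(i) and put $\varepsilon=w_0/4$. Let $\rho=1$ in case (i), and take $\rho$ from Lemma~\ref{lem:guided} in case (ii). Choose a loop that steers $0$ into $\mb B_{\rho/2}$ with work at least $w_0$. For some $\delta>0$, the same loop steers every $\xi\in\mb B_\delta$ into $\mb B_\rho$ with work at least $3w_0/4$.

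Follow it by the loop that returns the state reached to $\mb B_{\delta/2}$, using Lemma~\ref{lem:return}(ii) in case (i) and Lemma~\ref{lem:guided} in case (ii). We obtain a continuous family of loops $\Gamma_\xi$ on an interval $[0,T]$. For each $\xi\in\mb B_\delta$, the loop $\Gamma_\xi$ steers $\xi$ into $\mb B_{\delta/2}$ with work at least $w_0/2$.

In case (ii), $\Gamma_\xi=\beta\circ\theta_\xi$. Regard $\beta$ as a closed curve and the $\theta_\xi$ as diffeomorphisms of $\mb R/T\mb Z$. Replace $\beta$ by a generic curve, keeping the $\theta_\xi$. If the change is small enough in $C^1$, all final states remain in $\mb B_\delta$ and all works remain positive. Now every $\Gamma_\xi$ is generic.

In both cases, the map from $\xi$ to the final state is a continuous map of $\mb B_\delta$ into itself. By Brouwer's theorem it has a fixed point $\xi_*$. The periodic input $\Gamma=\Gamma_{\xi_*}$ then gives a smooth $T$-periodic solution $x_*$ of (\ref{eq:Sigma}), whose force $F$ does positive work over a period.

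In case (i), replace $\Gamma$ by $(\Gamma,q')$ with $q'=(\cos(2\pi t/T),\sin(2\pi t/T))$, replace $F$ by $(F,-q')$, and replace $M_0$ by the identity. The new curve is embedded, hence generic, and the work is unchanged. In both cases, set
\[
c=\frac{\int_0^TF^T\dot\Gamma\,dt}{\int_0^T|\dot\Gamma|^2\,dt}>0 .
\]
Lemma~\ref{lem:inertia} with $G=F-c\dot\Gamma$ gives an inertia for which $(\Gamma,x_*)$ solves the closed-loop equations.
\end{proof}

One consequence is that integral action, linear or not, is incompatible with a stability guarantee for all inertias.

\begin{corollary}\label{cor:passive}
Let $n\ge2$ and let Assumption~\ref{as:reg} hold. If $\Sigma$ stabilizes (\ref{eq:load}) for every inertia and every $c>0$, then $\Sigma$ is passive. Moreover, if a constant force $d\ne0$ is added to any of these loads, the solution starting at the origin does not satisfy $q(t)\to0$.
\end{corollary}

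\begin{proof}
Passivity follows from Theorem~\ref{th:converse}(ii). With the added force, (\ref{eq:energy}) and passivity give $d^Tq(t)\ge c\int_0^t|\dot q|^2$. The right-hand side is nondecreasing, and it is positive for $t>0$ because $\ddot q(0)\ne0$.
\end{proof}

The orbit in Theorem~\ref{th:converse} need not be attracting. For contracting systems it can be made so. The failure then occurs on an open set of initial states and survives $C^1$-small changes of the closed-loop equations.

\begin{proposition}
In Theorem~\ref{th:converse}(ii), suppose $\Sigma$ is contracting. Then $cI$ can be replaced by a smooth symmetric damping matrix $r(q,\dot q)$, uniformly as close to $cI$ as desired, so that the periodic solution is exponentially orbitally stable.
\end{proposition}

\begin{proof}
Since $\Gamma$ is generic, $\mc O=\{(\Gamma(t),\dot\Gamma(t))\}$ is an embedded circle. Choose a periodic normal frame $E(\tau)$ and write $q=\Gamma(\tau)+E(\tau)y$. Then $(\tau,y,\dot\tau,\dot y)$ are coordinates near $\mc O$. Given $k\ge1$, there is a unique smooth force $d(q,\dot q)$ near $\mc O$ for which the equation $\mc E_M[q]+c\dot q+d=h(x_*(\tau),q,\dot q)$ reads
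\[
\ddot\tau=-k(\dot\tau-1),\qquad \ddot y=-2k\dot y-k^2y .
\]
This force vanishes on $\mc O$. With a cutoff $\chi$ equal to one near $\mc O$, put
\[
r=cI+\chi\left[\frac{d\dot q^T+\dot qd^T}{|\dot q|^2}-\frac{(d^T\dot q)\,\dot q\dot q^T}{|\dot q|^4}\right].
\]
Then $r\dot q=c\dot q+d$ near $\mc O$. Shrinking the support of $\chi$ makes $r-cI$ arbitrarily small.

In the transverse variables $e=x-x_*(\tau)$ and $\zeta=(\dot\tau-1,ky,\dot y)$, the linearized closed loop is
\[
\dot e=A(t)e+B_1(t)\zeta,\qquad \dot\zeta=kA_0\zeta+B_2(t)e .
\]
Here $A_0$ is a fixed Hurwitz matrix, and $B_1,B_2$ are bounded uniformly in $k$. Contraction makes $\dot e=A(t)e$ exponentially stable. The gain from $e$ to $\zeta$ is $O(1/k)$, so the small-gain theorem gives exponential stability for large $k$.
\end{proof}

\section{The Mechanical System Case}\label{sec:mech}
We now return to the plants (\ref{eq:plant}) and the position feedback controllers (\ref{eq:ctrl}).

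\begin{theorem}\label{th:NI}
Let $n\ge2$. Every $\eta$-robust controller is $\eta$-NI. It is enough that the controller stabilizes the plants with arbitrary inertia, $V=\frac12\eta'|q|^2$ and $r=cI$, for all $\eta'>\eta$ and $c>0$.
\end{theorem}

\begin{proof}
Fix $\eta'>\eta$. The force law $F=h(x)-\eta'q$ satisfies Assumption~\ref{as:reg}(a), so it is passive by Corollary~\ref{cor:passive}. For motions with $x(0)=0$ and $q(0)=0$, integration by parts gives
\[
\int_0^Tq^T\dot u\,dt\ \ge\ q(T)^Tu(T)-\tfrac12\eta'|q(T)|^2 .
\]
Since $\dot u=\nabla h(x)f(x,q)$, the left-hand side and $u(T)$ are continuous under bounded $L^1$ convergence of the input. Take any piecewise continuous input, with final output $u_T$. It is a bounded $L^1$ limit of motions with $q(0)=0$ and $q(T)=u_T/\eta'$. In the limit, the right-hand side becomes $|u_T|^2/(2\eta')$. Let $\eta'\downarrow\eta$.
\end{proof}

Suppose (\ref{eq:ctrl}) is contracting and $f,h$ are globally Lipschitz. For each constant input $q$, there is then a unique equilibrium, and it attracts all solutions. Denote its output by $g(q)$. The next result is a nonlinear counterpart of the linear characterizations in \cite{lanzon,kzl}.

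\begin{theorem}\label{th:iff}
Let $n\ge2$, and let (\ref{eq:ctrl}) be contracting with $f,h$ globally Lipschitz. The controller is $\eta$-robust if and only if it is NI and
\begin{equation}\label{eq:DC}
|g(q)|\le\eta|q|\qquad\text{for all }q\in\mb R^n .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Necessity.} The NI property follows from Theorem~\ref{th:NI}. Suppose $k=|g(\bar q)|/|\bar q|>\eta$ for some $\bar q\ne0$. Choose a skew-symmetric $S$ with $ke^{-S}\bar q=g(\bar q)$, and $\varepsilon>0$ with $\eta'=k/(1+\varepsilon)^2>\eta$. Choose a smooth function $\phi$ with $\phi(s)=1$ near $s=0$, $\phi(s)=0$ for $s\ge|\bar q|$, and $|s\phi'(s)|\,|S|\le\varepsilon$. This is possible because $\int ds/s$ diverges at zero. Put
\[
\Psi(q)=\bar q+e^{\phi(|q-\bar q|)S}(q-\bar q),\qquad V=\tfrac k2|\Psi|^2 .
\]
We have $\Psi(0)=0$. The inverse of $\Psi$ has the same form with $-S$ in place of $S$, so it is $(1+\varepsilon)$-Lipschitz. Hence $V$ satisfies (\ref{eq:PL}). However, $\nabla V(\bar q)=ke^{-S}\bar q=g(\bar q)$. Every plant with this potential therefore has a nonzero closed-loop equilibrium, a contradiction.

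\emph{Sufficiency.} We first prove (\ref{eq:etaNI}). Given an input on $[0,T]$, put $\bar q=u(T)/\eta$ and $q_j=(1-j/N)\bar q$. Continue the input with the constant values $q_0,\dots,q_{N-1}$. As the holding times tend to infinity, the additional contribution to $\int q^T\dot u$ tends to
\[
-\bar q^Tu(T)+\sum_{j=0}^{N-1}(q_j-q_{j+1})^Tg(q_j)\ \le\ -\frac{|u(T)|^2}{\eta}+\frac{N+1}{2N}\,\frac{|u(T)|^2}{\eta}.
\]
The total integral is nonnegative by the NI property. Letting $N\to\infty$ gives (\ref{eq:etaNI}).

Now connect a plant in $\mc P_\eta$ with $r\ge cI$, $c>0$, and take any initial state. Let $u^0$ be the controller's response from the zero state to the closed-loop signal $q$. By (\ref{eq:etaNI}),
\[
\int_0^t\dot q^Tu^0\le q(t)^Tu^0(t)-\frac{|u^0(t)|^2}{2\eta}\le\frac\eta2|q(t)|^2\le\frac{\eta}{\eta'}H_1(t).
\]
The energy balance and Young's inequality then give
\[
\Big(1-\frac\eta{\eta'}\Big)H_1(t)+\frac c2\int_0^t|\dot q|^2\le H_1(0)+\frac1{2c}\int_0^t|u-u^0|^2 .
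\]
By contraction, the last integral is at most a constant times $|x(0)|^2$. Also,
\[
|x(t)|\le a|x(0)|+\frac{aL}{b}\sup_{[0,t]}|q|,
\]
where $L$ is a Lipschitz constant of $f$. This follows by differentiating $s\mapsto\varphi_{t-s}(x(s))$, where $\varphi$ is the flow with zero input.

These estimates show that the origin is stable, that all solutions are bounded, and that $\dot q\in L^2$. Since $\ddot q$ is bounded, $\dot q\to0$. Along any solution in the limit set, $q$ is therefore constant. By contraction, $x$ is then the corresponding equilibrium, so $\nabla V(q)=g(q)$. This gives $\eta'|q|\le\eta|q|$, and hence $q=0$ and $x=0$.
\end{proof}

\section{Completeness of NINODE Controllers}\label{sec:complete}
Theorem~\ref{th:NI} provides no smooth storage function, so we cannot simply approximate a Hamiltonian. Instead, we let the NINODE run a copy of the given controller and keep the energy balance in one extra state. Such a state is known in robotics as an energy tank; see e.g.\ \cite{duindam}. Here the tank must start empty and charge itself from the measured position. It must also be emptied later, so that the approximation holds for all time.

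\begin{theorem}\label{th:complete}
Suppose the controller (\ref{eq:ctrl}) is $\eta$-NI, as is the case if $n\ge2$ and it is $\eta$-robust. Take finitely many plants in $\mc P_\eta$ that it stabilizes, a compact set $\mc X$ of initial plant states, and $\varepsilon>0$. Then there is an $\eta$-certified NINODE of order $m+3n+2$ with the following property. For each of these plants and each initial state in $\mc X$, with both controllers started at zero, the signals $(q,\dot q,u)$ in the two closed loops differ by less than $\varepsilon$ for all $t\ge0$.

One may take $H=\frac12|z|^2$, $C$ linear, $J=N_1-N_1^T$ and $R=N_2N_2^T+\varrho I$, where $\varrho>0$ and $N_1,N_2$ are $\tanh$ networks with one hidden layer.
\end{theorem}

\begin{proof}
\emph{Step 1: Reduction to a finite horizon.} We will use $H=\frac12z^TPz$ and $u=Cz$, with $P>0$ and $CP^{-1}C^T=\mu^2I$ for some $0<\mu<\sqrt\eta$. For a suitable orthogonal $U$, the coordinates $UP^{1/2}z$ put such a NINODE in certified form, with $\mc G=\mathrm{id}$ and $\overline C=\mu\,\mathrm{id}$. Since $H\ge|u|^2/(2\eta)$,
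\[
W\ge K_M+\frac{\eta'-\eta}2|q|^2+\frac1{2\eta}|u-\eta q|^2 .
\]
Hence there is $\nu>0$, independent of the design, such that $W<\nu$ implies $|(q,\dot q,u)|<\varepsilon/2$.

Call the trajectories $(q,\dot q,x)$ of the given closed loops the \emph{reference trajectories}. They lie in a ball $\mb B_{\Lambda-1}$ and tend to zero uniformly. Choose $T\ge1$ so that for $t\ge T$ they satisfy
\begin{equation}\label{eq:tail}
|(q,\dot q,h(x))|<\frac\varepsilon2,\qquad H_1+\frac{|h(x)|^2}{2\eta}+|q|\,|h(x)|<\frac\nu2 .
\end{equation}
Put $T'=2T+2$. By Proposition~\ref{prop:shi}, it suffices that each new trajectory has a time $t_1\in[T,T']$ such that the error is less than $\varepsilon$ on $[0,t_1]$ and $W(t_1)<\nu$.

\emph{Step 2: The controller.} Let $\alpha\in(0,\frac13)$ be small, and put $\delta=\alpha^3$ and $\lambda=\delta^2/(\Lambda^2+T'^2)$. Constants in $O(\cdot)$ depend only on $\eta$, the given controller, the plants, $\Lambda$ and $T$.

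The state is $z=(\zeta,a,s,b)$, where $\zeta=(y,\xi,\vartheta)\in\mb R^n\times\mb R^m\times\mb R$, $a,b\in\mb R^n$ and $s\in\mb R$. Here $y$ and $\xi$ copy $u$ and $x$, $\vartheta$ is a clock, $s$ is the tank, $a$ charges the tank, and $b$ tracks $q$. Define
\begin{align*}
H&=\frac{1-3\alpha}{2\eta}|y|^2+\frac\lambda2(|\xi|^2+\vartheta^2)+\frac{\alpha\eta}2(|a|^2+|b|^2)+\frac{s^2}2,\\
u&=(1-3\alpha)y+\alpha\eta(a+b).
\end{align*}
Then $\mu^2=(1-\alpha)\eta$. The components of $Pz-C^Tq$ are
\[
e_\zeta=\big((1-3\alpha)(y/\eta-q),\ \lambda\xi,\ \lambda\vartheta\big),\quad e_a=\alpha\eta(a-q),\quad e_s=s,\quad e_b=\alpha\eta(b-q).
\]
Choose smooth functions $\sigma,\chi:\mb R\to[0,1]$ with $\sigma=0$ on $(-\infty,\delta/2]$, $\sigma=1$ on $[\delta,\infty)$, $\chi=0$ on $(-\infty,T]$ and $\chi=1$ on $[T+1,\infty)$. Put
\[
\phi(s)=(1+s^2)^{-1/2},\qquad \Phi(\xi,q)=\big(\nabla h(\xi)f(\xi,q),\ f(\xi,q),\ 1\big).
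\]
The nonzero blocks of $J$ are
\[
J_{\zeta s}=-J_{s\zeta}^T=\frac{\sigma(s)}s\Phi(\xi,b),\qquad J_{as}=-J_{sa}^T=\phi(s)(b-a).
\]
For constants $k,\rho>0$ chosen below, let
\[
R=\mathrm{diag}\big(\rho I,\ \rho I,\ \rho+k\chi(\vartheta),\ (\alpha\eta\rho)^{-1}I\big).
\]
In particular, $\rho\dot b=q-b$. We first study the limit system obtained by putting $b=q$ and $\rho=0$:
\begin{equation}\label{eq:limit}
\begin{aligned}
\dot\zeta&=\sigma(s)\Phi(\xi,q),\qquad \dot a=s\phi(s)(q-a),\\
\dot s&=-\frac{\sigma(s)}s\Phi(\xi,q)^Te_\zeta+\alpha\eta\,\phi(s)|q-a|^2-k\chi(\vartheta)s .
\end{aligned}
\end{equation}

\emph{Step 3: The tank empties.} Connect (\ref{eq:limit}) to one of the plants. Let $t_1$ be the first time $t\ge T$ with $s\le\delta$, or $\infty$ if there is none. Let $I$ be the largest initial subinterval of $[0,\min(t_1,T')]$ on which $|(q,\dot q,\xi)|\le\Lambda$. On $I$, the equations give $s\ge0$, $|a|\le\Lambda$, $y=h(\xi)$ and $0\le\vartheta\le t$. They also give
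\[
\frac d{dt}\frac{s^2}2\le B-k\chi(\vartheta)s^2
\]
for a positive constant $B=O(1)$ independent of $k$. In particular, the whole state is bounded on $I$.

Fix $k=2BT'/\delta^2$. If $I=[0,T']$ and $s>\delta$ on $[T,T']$, then $\vartheta\ge T+1$ on $[T'-1,T']$. This gives $s(T')^2/2\le BT'-k\delta^2<0$, which is impossible. Hence either $I=[0,t_1]$ with $t_1\le T'$, or $|(q,\dot q,\xi)|=\Lambda$ at the end of $I$.

\emph{Step 4: The copy is accurate.} The equation $\dot\xi=\sigma f(\xi,q)$ is a time change of (\ref{eq:ctrl}), and $\int q^T\dot y\,dt$ is invariant under time changes. Thus (\ref{eq:etaNI}) gives $\int_0^tq^T\dot y\ge|y(t)|^2/(2\eta)$. To allow for zeros of $\sigma$, replace the function $\sigma(s(t))$ by $\sigma(s(t))+\kappa$, keep the input fixed, and let $\kappa\downarrow0$.

Put $Q(t)=\alpha\eta\int_0^ts\phi(s)|q-a|^2$. For $t\in I$ with $t\le T$ we have $\chi(\vartheta)=0$, so
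\begin{equation}\label{eq:tank}
\frac{s^2}2=Q+(1-3\alpha)\Big(\int_0^tq^T\dot y-\frac{|y|^2}{2\eta}\Big)-\frac\lambda2(|\xi|^2+\vartheta^2)\ \ge\ Q-\frac{\delta^2}2 .
\end{equation}
Let $t_0$ be the last time in $I\cap[0,T]$ with $Q\le\delta^2$. By (\ref{eq:tank}) and the definition of $t_1$, we have $\sigma=1$ on $I$ after $t_0$.

Consider $[0,t_0]$. While $s\le\delta/2$, we have $\dot s\ge\frac12\alpha\eta|q-a|^2$. Once $s$ reaches $\delta/2$, it therefore cannot fall below that value, and $s\phi(s)\ge\delta/4$ from then on. Hence
\[
\alpha\eta\int_0^{t_0}|q-a|^2\le\delta+\frac{4Q(t_0)}\delta\le5\alpha^3 .
\]
Since $|\dot a|\le|q-a|$, it follows that $\int_0^{t_0}|q|=O(\alpha)$. As $f(0,0)=0$, Gronwall's inequality gives $\xi=O(\alpha)$ on $[0,t_0]$. Consequently,
\[
\int_I(1-\sigma)\,|f(\xi,q)|\,dt=O(\alpha),\qquad u=h(\xi)+O(\alpha).
\]
Thus $(q,\dot q,\xi)$ satisfies the reference equations up to an error that is $O(\alpha)$ in $L^1$. By Gronwall's inequality, it stays within $O(\alpha)$ of the reference trajectory on $I$.

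For small $\alpha$, its norm cannot reach $\Lambda$, so $I=[0,t_1]$ with $t_1\le T'$. The error in $(q,\dot q,u)$ is $O(\alpha)$ on this interval. By (\ref{eq:tail}) and $s(t_1)\le\delta$, we also have $W(t_1)\le\nu/2+O(\alpha)$. These two estimates remain valid when $u$ and $W$ are evaluated with any $b\in\mb B_{\Lambda+1}$. Fix $\alpha$ so that the error is below $\varepsilon/2$ and $W(t_1)<3\nu/4$.

\emph{Step 5: Strict dissipation and networks.} Now let $\rho>0$. As long as $|q|,|\dot q|\le\Lambda+1$, we have $|b|\le\Lambda+1$ and
\[
|b-q|\le(\Lambda+1)(e^{-t/\rho}+\rho).
\]
On bounded sets, the equations for $(q,\dot q,\zeta,a,s)$ therefore differ from the limit equations by an error that tends to zero in $L^1$ with $\rho$. The limit trajectories on their intervals $[0,t_1]$ lie in one compact set, and $t_1\le T'$. Gronwall's inequality gives uniform convergence. Hence the conditions of Step 1 hold, with a uniform margin, for some $\rho>0$.

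Finally, pass to the certified coordinates and choose $\varrho>0$ with $R\ge\varrho I$ everywhere. Networks with one hidden $\tanh$ layer approximate continuous functions uniformly on compact sets \cite{hornik}. Choose $N_1$ and $N_2$ close to $J/2$ and $(R-\varrho I)^{1/2}$ on a compact neighborhood of these trajectories. The resulting NINODE is still certified. By Gronwall's inequality, the conditions of Step 1 still hold.
\end{proof}

\begin{corollary}\label{cor:loss}
Let $n\ge2$. Fix a plant in $\mc P_\eta$ and its initial state, and start all controllers at zero. Let
\[
\mc J=\int_{[0,\infty)}\ell(q,\dot q,u)\,d\Pi(t),
\]
where $\ell$ is continuous and $\Pi$ is a finite measure. The infimum of $\mc J$ over $\eta$-certified NINODEs equals its infimum over all controllers (\ref{eq:ctrl}), of any order, that stabilize every plant in $\mc P_\eta$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:shi}, the first class is contained in the second. By Theorems~\ref{th:NI} and \ref{th:complete}, the closed-loop signals of any controller in the second class are uniform limits of those of the first. These signals are bounded, so the losses converge.
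\end{proof}

This covers sampled finite-horizon losses, as used in \cite{shi}, and discounted losses. By the uniformity in Theorem~\ref{th:complete}, it also covers averages and maxima over finitely many plants and a compact set of initial states.

\section{Illustrative Examples}\label{sec:ex}
We give two examples that show the limits of Corollary~\ref{cor:passive}.

\subsection{Constant inertia is not enough}
Let $n=2$, and apply $F=-Z(s)q$ in each coordinate, where
\[
Z(s)=\frac{(1+s)^3}{(1+s/100)^2}.
\]
This law has a contracting realization of the form (\ref{eq:Sigma}). For a constant inertia, each eigenvalue $m>0$ gives the characteristic polynomial $(ms^2+cs)(1+s/100)^2+(1+s)^3$. It has no root at zero. A root $j\omega$ with $\omega>0$ would require $Z(j\omega)=m\omega^2-jc\omega$, which is impossible because the phase of $Z(j\omega)$ lies in $(0,3\pi/2)$. For $c=0$ and small $m$, three roots are near $-1$ and the fourth is large and negative. By continuity, the law stabilizes every load with constant inertia and $c\ge0$.

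However, the phase of $Z(2j)$ is about $188^\circ$, so $Z(2j)=-a-jb$ with $a,b>0$. Along $q=(\cos2t,\sin2t)$, the periodic force is $F=aq+\frac b2\dot q$. This does positive work, so the law is not passive. For $M=m(|q|)I$, this motion gives $\mc E_M[q]=-[4m(1)+2m'(1)]q$. Hence the circle is a closed-loop orbit when $c=b/2$ and $m'(1)=-2m(1)-a/2$.

\subsection{One degree of freedom is not enough}
Let $n=1$ and $v=\dot q$. Choose three smooth nonnegative functions. The function $k$ has support in $(0,1)$ and integral one. The function $b$ has compact support in $(2,3)\times(0,\infty)$, with $b(2.5,5)>0$. The function $\psi$ is bounded and nondecreasing, and vanishes exactly on $(-\infty,\frac12]$. For $\kappa>0$, consider
\begin{align*}
\dot x&=-\big[1+k(q)(1+v^2)\big]x+\kappa\,b(q,-v)(1-x),\\
F&=-q-v+\kappa\,b(q,v)\psi(x).
\end{align*}
Assumption~\ref{as:reg}(b) holds because $f_x=-1$.

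Move from the origin to $q=2.5$, and then follow $q=2.5+0.25\sin20t$. For large $\kappa$, each downstroke raises $x$ above $0.9$, and $x$ then stays above $0.6$ for a full period. For large $\kappa$, the work in each later period therefore exceeds a positive constant. Hence the law is not passive.

Nevertheless, it stabilizes every load (\ref{eq:load}). The origin is stable because $F=-q-v$ near it. The last term of $F$ is bounded, so solutions exist for all time. The state $x$ is bounded, and $x\le1$ after some time $t_*$. When $v=0$, we have $M\dot v=-q$. Thus an interval with $v>0$ that begins after $t_*$ begins at $q\le0$, and it must cross $(0,1)$ before reaching $(2,3)$. During that crossing, $\int k(q)(1+v^2)\,dt\ge2$, so $x\le e^{-2}<\frac12$ for the rest of the interval. The last term of $F$ is therefore zero on every such interval.

On the upstroke in progress at $t_*$, if any, this term acts over a distance of at most one. Its total work is thus finite. It follows that $K_M+\frac12q^2$ is bounded and $v\in L^2$. On the limit set $v=0$, and hence $q=0$ and $x=0$.

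\section{Conclusion}
We proved a converse passivity theorem for nonlinear state-space systems, using time-invariant mechanical loads as the test plants. With at least two degrees of freedom, unknown inertia forces every robustly stabilizing controller of the form (\ref{eq:ctrl}) to be NI. Certified NINODEs approximate all such controllers in closed loop, even with a quadratic Hamiltonian and a linear output. Within the model (\ref{eq:ctrl}), a loss below the NINODE infimum can therefore be achieved only by giving up the stability guarantee.

The converse does not apply to designs that rely on a known inertia bound, or to adaptive schemes that have no asymptotically stable equilibrium. The completeness theorem gives no bound on the width of the networks and does not assert that gradient descent finds them.

\end{document}
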